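# Minimum Length of a Fixed Test Form for Nonparametric Q-Matrix Calibration with Heterogeneous Examinees

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The q-vector of a new item is to be estimated from examinees who all take the same assessment items, whose Q-matrix is known. Responses are conditionally independent. Success probabilities may vary over both examinees and items, but lie on the ideal side of 1/2 by a margin $\delta$. Every attribute pattern has population proportion at least $\mu\le 2^{-K-1}$. Consider a fixed number $K\ge2$ of attributes, a conjunctive or disjunctive new item, and any fixed mix of monotone item types that separates the patterns. As $\delta\to0$, the shortest form permitting uniformly consistent calibration is shown to have

$$(1+o(1))\,\frac{\log(1/\delta)\,\log(1/(\mu\delta))}{4\pi\delta R}$$

items, where $R$ is an explicit index of the Q-matrix. Below this threshold, every method has worst-case error probability at least 1/2 at every sample size. For balanced single-attribute forms, $R=\tan(\pi/(2K))$, and the conjunctive Hamming distance method needs at least order $\delta^{-2}\log(1/(\mu\delta))$ items.

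**KEYWORDS**
Cognitive diagnosis; online calibration; test length; minimax lower bound

## Introduction

A diagnostic testing program must keep adding items to its bank, and each new item needs a q-vector listing the attributes it requires. The q-vector can be estimated by administering the item alongside assessment items whose Q-matrix is known. More examinees can often be recruited, but each has limited time. It is therefore important to know how short the assessment test can be.

Chiu and Douglas (2013) classified examinees by the Hamming distance between observed and ideal responses, and Wang and Douglas (2015) proved the classification consistent. Lim and Drasgow (2017) used these classifications to calibrate a new item through a second Hamming minimization. Their main assumption is that each examinee gives the ideal response to each item with probability above $1/2+\delta$. Their proof classifies all $I$ examinees correctly at once, so it requires the test length $J$ to grow faster than $\log I$. Cui, Liu, and Xu (2025) relaxed this growth condition for general nonparametric classification, with $J$ still tending to infinity. These results do not say how many items are necessary for calibration.

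Other studies hold the test length fixed. Chen, Liu, and Ying (2015) calibrated q-vectors under a parametric model. Xu (2017), Gu and Xu (2021), and Lin and Xu (2026) gave identifiability conditions for structured latent class models. In this work, examinees with the same attribute pattern share their success probabilities. A margin condition imposed examinee by examinee, like the bounded noise condition of Massart and Nédélec (2006), does not require this.

The closest mathematical results concern polynomial approximation of a step function on two intervals separated by a gap of order $\delta$. Majority voting has an error exponent of order $\delta^2$ per degree, whereas the best polynomial has an exponent of order $\delta$ (Eremenko & Yuditskii, 2007; Malykhin & Ryutin, 2023). Multivariate versions appear as robust polynomials (Buhrman, Newman, Röhrig, & de Wolf, 2007; Sherstov, 2013). On a fixed form, however, each item is answered once and has its own success probability. The expectation of a statistic is then *multiaffine*, that is, affine in each probability separately. This restriction turns out to give a third exponent, of order $\delta/\log(1/\delta)$.

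The purpose of this study is to find the minimum length of a fixed form, including its leading constant as $\delta\to0$. We first describe the model. We then present the threshold, an estimator that attains it, and an example. Formal statements and complete proofs are in Appendix A.

## Cognitive diagnosis models

Let $\alpha\in\{0,1\}^K$ be an attribute pattern, with $K\ge2$. Write $\mathbf 1$ for the vector of ones and $e_k$ for the $k$th unit vector. Each item has an ideal response function $\eta:\{0,1\}^K\to\{0,1\}$, called its *type*. For a nonzero q-vector, the conjunctive and disjunctive types are

$$\eta(\alpha)=\prod_k\alpha_k^{q_k}\qquad\text{and}\qquad \eta(\alpha)=1-\prod_k(1-\alpha_k)^{q_k}.$$

Both are monotone in $\alpha$, as is the compensatory type of Lim and Drasgow (2017). A type *separates* two patterns if it takes different values on them.

All examinees answer the same assessment items $j=1,\dots,J$, of known types $\eta_j$. They also answer a new item $j=0$, whose type belongs to a known family of *candidates*. The goal is to estimate $\eta_0$. For conjunctive and disjunctive items, this determines the q-vector.

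Every pattern has population proportion at least $\mu$, and responses are independent given the patterns. Each examinee gives the ideal response to each item with probability at least $1/2+\delta$. Subject to this margin, the probabilities may differ between items and between examinees, including examinees with the same pattern.

A form is called *sufficient* if some estimator has worst-case error probability tending to zero as $I\to\infty$. It is called *insufficient* if every estimator has worst-case error probability at least 1/2 for every $I$. Estimators may use $\delta$ and $\mu$.

## Calibration from a fixed test form

### *Minimum test length*

A *design* $\lambda$ assigns positive proportions $\lambda_\eta$, summing to one, to a set of types. A form *follows* $\lambda$ if it uses only these types and has $J_\eta$ items of type $\eta$, where $|J_\eta-\lambda_\eta J|\le1$. Define

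$$R(\alpha)=\min_\nu\ \sum_\eta\lambda_\eta\tan\Big(\frac\pi2\,\nu\{\beta:\eta(\beta)\ne\eta(\alpha)\}\Big),\tag{1}$$

where $\nu$ ranges over probability distributions on the patterns other than $\alpha$, and $\tan(\pi/2)=\infty$. This is a finite-dimensional convex minimization.

The index is positive exactly when each other pattern is separated from $\alpha$ by some type. Taking $\nu$ uniform shows that it is finite unless one type separates $\alpha$ from all other patterns. For monotone types, this can happen only at $\alpha=0$ or $\alpha=\mathbf 1$. Put

$$J^*(\alpha)=\frac{\log(1/\delta)\,\log(1/(\mu\delta))}{4\pi\delta\,R(\alpha)}.\tag{2}$$

Theorem 1 shows that (2) is the length needed to determine $\eta_0(\alpha)$, up to a factor tending to one as $\delta\to0$. Here $K$ and $\lambda$ are fixed, $0<R(\alpha)<\infty$, and the convergence is uniform in $\mu\le2^{-K-1}$.

A conjunctive candidate is determined by the values $\eta_0(\mathbf 1-e_k)=1-q_k$. Moreover, the candidates with $q=\mathbf 1$ and $q=\mathbf 1-e_k$ differ only at $\mathbf 1-e_k$. The threshold for a conjunctive new item is therefore $\max_kJ^*(\mathbf 1-e_k)$. In the same way, the threshold for a disjunctive item is $\max_kJ^*(e_k)$. If either rule is possible, the larger threshold applies, because a conjunction of two or more attributes vanishes at every $e_k$ and a disjunction does not.

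A *balanced single-attribute form* has equally many items for each attribute, each requiring that attribute alone. Its threshold is

$$\cot\Big(\frac{\pi}{2K}\Big)\,\frac{\log(1/\delta)\,\log(1/(\mu\delta))}{4\pi\delta},\tag{3}$$

even if compensatory candidates are added (Theorem 2).

### *Estimator*

The estimator sets $\hat\eta_0(\alpha)=1$ exactly when

$$S_\alpha=\frac1I\sum_{i=1}^I(2Y_{i0}-1)\,g_\alpha(Y_{i1},\dots,Y_{iJ})>0.\tag{4}$$

The Hamming method compares two candidates that differ only at $\alpha$ through such a statistic, with $g_\alpha$ indicating that the examinee is classified as $\alpha$. The weight constructed in Appendix A is allowed to take both signs. Its expectation is large for examinees with pattern $\alpha$ and nearly cancels for all others.

### *An illustrative example*

Let $K=3$, and let all items be conjunctive. The balanced single-attribute design has $R(\alpha)=\tan(\pi/6)=0.577$.

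Now use the q-vectors $(1,1,0)$, $(1,0,1)$, and $(0,1,1)$ in equal proportions, and take $\alpha=(0,1,1)$. In (1), it suffices to put mass $s$ on $(0,0,1)$ and $1-s$ on $(1,1,1)$. Thus

$$R(\alpha)=\min_s\Big\{\tfrac23\cot\tfrac{\pi s}2+\tfrac13\tan\tfrac{\pi s}2\Big\}=\tfrac{2\sqrt2}3=0.943.$$

In both designs, one third of the items separate $\alpha$ from its nearest rival. Yet the second design needs asymptotically 39% fewer items. Table 1 gives the best possible indices, computed from Theorem 3. For these values of $K$, the best forms use items requiring $K-1$ attributes.

**Table 1.** The index $\min_kR(\mathbf 1-e_k)$. Test length is inversely proportional to it.

| Design | $K=2$ | $K=3$ | $K=4$ | $K=5$ |
|---|---|---|---|---|
| Balanced single-attribute | 1.000 | 0.577 | 0.414 | 0.325 |
| Best conjunctive | 1.000 | 0.943 | 0.866 | 0.800 |

## Discussion

These results show how far the test-length requirement of Lim and Drasgow (2017) can be reduced under a margin condition alone. The test need not grow with the sample, but no sample size compensates for a test below the threshold. Calibration also does not require classification. For fixed $\mu$, the threshold satisfies $J\delta^2\to0$. At that length, if all probabilities equal $1/2\pm\delta$, the response distributions of the different patterns merge in total variation.

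Several limitations should be noted. The constant is a small-margin limit, so (2) is not a numerical recommendation for ordinary tests. For all $\delta\le1/4$, it is correct up to factors depending on $K$ and the design. The estimator may have a very large variance, and its sample size is not optimized here. Finally, the lower bound concerns fixed forms and uses variation among examinees with the same pattern. It does not apply to models that exclude such variation, although the upper bound does.

## Appendix A
## Minimum length of the assessment test

Throughout, $K\ge2$ is fixed, $0<\delta\le1/4$, and $0<\mu\le2^{-K-1}$. Worst cases are taken over all candidates and all models satisfying the following assumptions.

**B1.** The patterns $\alpha_1,\dots,\alpha_I$ are independent and identically distributed, and every pattern has probability at least $\mu$.

**B2.** Given the patterns, the responses $Y_{ij}$, $0\le j\le J$, are independent with success probabilities $p_{ij}(\alpha_i)$. The functions $p_{ij}$ are nonrandom and unknown.

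**B3.** $p_{ij}(\alpha)\ge\frac12+\delta$ if $\eta_j(\alpha)=1$, and $p_{ij}(\alpha)\le\frac12-\delta$ otherwise.

Write

$$\ell=\log\frac1\delta,\qquad L=\log\frac1{\mu\delta},\qquad \rho=\frac{4\pi\delta}{\ell},\qquad \kappa=\frac{4\delta}{1-2\delta},$$

so that $J^*(\alpha)=L/(\rho R(\alpha))$. The imaginary unit is $\mathrm i$.

Fix a target pattern $\alpha$. Write the probability that an examinee gives the response $\eta_j(\alpha)$ to assessment item $j$ as $\frac12+\delta+(\frac12-\delta)z_j$. For an examinee with pattern $\beta$, B3 becomes

$$z_j\in[0,1]\ \text{ if }\eta_j(\beta)=\eta_j(\alpha),\qquad z_j\in[-1-\kappa,-\kappa]\ \text{ otherwise.}$$

The product of these intervals is the *box* of $\beta$. The law $P_z$ of the assessment responses is multiaffine in $z$, and so extends to complex $z$. Conversely, every real multiaffine polynomial in $z$ is the expectation of a statistic, obtained by substituting responses for their probabilities.

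The first two propositions give the lower bound. Comparing two mixtures is a standard device (e.g., Lepski, Nemirovski, & Spokoiny, 1999), which Polyanskiy, Suresh, and Wu (2017) combined with complex analysis. Averaging over an analytic disc is an idea from pluripotential theory (Poletsky, 1991). The work here lies in constructing the disc. In these two propositions, $E$ denotes the average over the unit circle, and boundary statements hold almost everywhere.

**Proposition 1.** *Let $A$ be a finite union of arcs of the unit circle, with normalized length $a<1$. There is a bounded analytic function $z$ on the unit disc, with $z(0)=0$, such that the boundary function*

$$D=\begin{cases}|z|+|1-z|&\text{off }A,\\ |z+\kappa|+|z+\kappa+1|&\text{on }A\end{cases}$$

*satisfies $E\log D\le(1+C/\ell)\,\rho\tan(\pi a/2)$. The constant $C$ depends only on $a$.*

*Proof.* If $a=0$, take $z=0$. Otherwise let $\chi=\pi a/2$. Let $H$ be the analytic function with $H(0)=a$ whose real part is the Poisson integral of the indicator of $A$. Then $t=e^{\mathrm i\pi H}$ maps the disc into the upper half-plane, with $t(0)=e^{2\mathrm i\chi}$. Its boundary values are negative on $A$ and positive off $A$.

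Apply the mean value property to bounded harmonic functions of $t$. It shows that the boundary values have the Cauchy density $\sin2\chi/(\pi|t-e^{2\mathrm i\chi}|^2)$. Put

$$T=\frac{t+t^{-1}}2,\qquad \xi=\frac{t-t^{-1}}{2\mathrm i}.$$

Inside the disc, $\operatorname{Re}\xi>0$ and $T^2+\xi^2=1$, so $|T|\le|1+\xi|$. On the circle, $|T|=|1+\xi|$, with $T\le-1$ on $A$ and $T\ge1$ off $A$. Integrating the density near $t=0$ and $t=\infty$ gives

$$P(|T|>s)=\frac{2\sin2\chi}{\pi s}+O(s^{-2}),\qquad s\ge1.\tag{A1}$$

Define

$$\sigma=\log\Big(1+\frac1{\kappa(1+\xi)}\Big),\qquad Z=\frac{(1+T)\,\sigma^2}{2\cos^2\chi\;\sigma(0)^2},\qquad z=\kappa(Z-1).$$

Since $T(0)=\cos2\chi$ and $\xi(0)=\sin2\chi$, we have $z(0)=0$. Also $\sigma(0)$ is real, at least $\log(5/4)$, and equal to $\ell+O(1)$.

For $\operatorname{Re}u\ge0$, we have $|\log(1+u)|^2=O(|u|)$. As $|1+T|\le2|1+\xi|$, both $\kappa Z$ and $z$ are $O(\ell^{-2})$ throughout the disc. This proves the claim when $\delta$ is bounded away from zero, so assume that $\delta$ is small.

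Let $\psi(y)=|y|-\operatorname{Re}y$. Set $y=z$ off $A$ and $y=-\kappa Z$ on $A$. In both cases, $D=1+\psi(y)+\psi(1-y)$. For $|y|\le1/2$,

$$\psi(1-y)\le(\operatorname{Im}y)^2\le2|y|\psi(y).$$

Consequently,

$$\log D\le(1+O(\ell^{-2}))\,\psi(y).\tag{A2}$$

The identity $\psi(\sigma^2)=2(\operatorname{Im}\sigma)^2$ gives $\psi(y)=\kappa\Lambda$ on $A$ and $\psi(y)=\kappa(\Lambda+\Delta)$ off $A$, where

$$\Lambda=\frac{|1+T|(\operatorname{Im}\sigma)^2}{\cos^2\chi\;\sigma(0)^2},\qquad \Delta=|Z-1|-|Z|+1\in[0,2].$$

We first bound $\Delta$. If $1\le T\le\ell^2$, then $\operatorname{Re}\sigma=\ell+O(\log\ell)$ and $|\operatorname{Im}\sigma|\le\pi/2$. Hence $|Z|\ge(1-o(1))\sec^2\chi$, which stays above one, and $\arg Z=O(1/\ell)$. From $|Z-1|^2=(|Z|-1)^2+2\psi(Z)$,

$$\Delta\le\frac{\psi(Z)}{|Z|-1}=O(\ell^{-2}).$$

By (A1), the event $T>\ell^2$ has probability $O(\ell^{-2})$. Thus $\Delta$ contributes $O(\kappa\ell^{-2})$ to $E\psi(y)$.

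Next, $|\operatorname{Im}\sigma|\le\min\{\pi/2,\,1/(\kappa|T|)\}$. By (A1),

$$E\,|1+T|(\operatorname{Im}\sigma)^2\le\frac{\pi^2}4E\big[|T|;\,|T|\le1/\kappa\big]+O(1)=\frac\pi2\,\ell\sin2\chi+O(1).$$

Therefore $E\Lambda\le(\pi/\ell)\tan\chi+O(\ell^{-2})$. Substitution in (A2) completes the proof, because $\pi\kappa/\ell=(1+O(\delta))\rho$. □

**Proposition 2.** *Suppose that two candidates differ only at $\alpha$. Fix a distribution $\nu$ on the other patterns. For any form, put $a_j=\nu\{\beta:\eta_j(\beta)\ne\eta_j(\alpha)\}$. The form is insufficient if*

$$(1+C/\ell)\,\rho\sum_{j=1}^J\tan(\pi a_j/2)\le L-\log16,$$

*where $C$ depends only on $\nu$.*

*Proof.* The hypothesis implies that every $a_j<1$. Partition the circle into arcs $A_\beta$ of normalized lengths $\nu(\beta)$. For item $j$, apply Proposition 1 to the union of the arcs with $\eta_j(\beta)\ne\eta_j(\alpha)$, obtaining $z_j$ and $D_j$. Only finitely many unions occur, so one constant $C$ serves for all.

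Let $F$ be the outer function with boundary modulus $1/\prod_jD_j$ and $F(0)=\exp(-\sum_jE\log D_j)$. By hypothesis, $F(0)\ge16\mu\delta$. The function $FP_{(z_1,\dots,z_J)}$ is bounded and analytic, so

$$P_0=E\big[F\,P_{(z_1,\dots,z_J)}\big]/F(0).$$

On $A_\beta$, each $z_j$ is a complex affine combination of the endpoints of its interval in the box of $\beta$. The moduli of the two coefficients sum to $D_j$. Expanding by multiaffinity and taking real parts gives a finite representation

$$P_0=\sum_xc_xP_x,\qquad c_x\in\mathbb R,\qquad\sum_x|c_x|\le\frac1{F(0)}\le\frac1{16\mu\delta}.\tag{A3}$$

Here each $x$ is a vertex of the box of some $\beta\ne\alpha$, labeled by that pattern.

We now build one population for each candidate. Both give mass $\mu$ to examinees with pattern $\alpha$ and assessment law $P_0$. Both give mass $8\mu\delta|c_x|$ to a subgroup with the pattern of $x$ and assessment law $P_x$. The remaining mass is at least $\frac12-\mu\ge(2^K-1)\mu$. Spread it equally over the patterns other than $\alpha$, and let these examinees respond ideally.

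On the new item, pattern $\alpha$ has success probability $\frac12-\delta$ in the first population and $\frac12+\delta$ in the second. For subgroup $x$, let the success probability change by $-\operatorname{sign}(c_x)/4$ from the first population to the second. This is possible because the candidates agree at its pattern and B3 allows an interval of length at least $1/4$.

The law of the assessment responses is unchanged. By (A3), the probability of assessment responses $y$ together with success on the new item changes by

$$2\mu\delta P_0(y)-2\mu\delta\sum_xc_xP_x(y)=0.$$

The two populations thus have the same response law.

Finally, for each examinee and each pattern, independently draw a vector of success probabilities from its conditional distribution in the chosen population. Every realization is a model satisfying B1–B3. The averaged data laws coincide under the two candidates, so the two averaged error probabilities of any estimator sum to at least one. Some realization therefore has error probability at least $1/2$. □

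The next proposition supplies the weights in (4). Its first step uses the classical device of confining an exponential to a half-strip by a Cauchy integral.

**Proposition 3.** *Fix $\chi\in(0,\pi/2)$, $\theta\in(0,1)$, and $c_0>0$. For an integer $m\ge c_0\ell/\rho$, put $M=\theta\rho m$. There is a real multiaffine polynomial $h$ in $m$ variables such that, as $\delta\to0$ and uniformly in $m$,*

$$\exp\{M(\tan\chi-\chi\sec^2\chi)-o(M)\}\le h\le e^{o(M)}\quad\text{on }[0,1]^m,$$

$$|h|\le\exp\{-M\tfrac\pi2\sec^2\chi+o(M)\}\quad\text{on }[-1-\kappa,-\kappa]^m.$$

*Proof.* Put $c=1+\kappa$, $N=\kappa m$, and

$$U=\ell^{3/4},\qquad W=\frac{2c\ell}\pi+2U,\qquad\Omega=W+\ell^{7/8},\qquad b=\frac{\theta N\sec^2\chi}{\Omega}.$$

Then $2b\sim M\sec^2\chi$ and $N=O(b\ell)$. Since $b$ is at least a constant multiple of $\ell$, fixed powers of $b$ and $\ell$ are $e^{o(b)}$.

*Step 1. A cutoff function.* Let $G$ be the part of $\{\operatorname{Re}w\ge0\}$ lying in

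$$\{\operatorname{Re}w\le2c,\ |\operatorname{Im}w|\ge U\}\ \cup\ \{|\operatorname{Im}w|\ge W+1\}\ \cup\ \{\operatorname{Re}w\ge U\}.$$

Its boundary consists of two paths from $c+\mathrm iU$ to $c-\mathrm iU$, each symmetric about the real axis. Their upper halves are the polygonal paths

$$\Gamma_0:\ c+\mathrm iU\to\mathrm iU\to\mathrm i\infty,$$

$$\Gamma_1:\ c+\mathrm iU\to2c+\mathrm iU\to2c+\mathrm i(W+1)\to U+\mathrm i(W+1)\to U.$$

Let $\phi_0(w)=-4\mathrm im\exp\{\mathrm i\pi(w-\mathrm iU)/(2c)\}$, so that

$$\operatorname{Re}\phi_0(s+\mathrm iy)=4m\,e^{-\pi(y-U)/(2c)}\sin\frac{\pi s}{2c}.$$

Define

$$\phi_+(w)=\frac1{2\pi\mathrm i}\int_{-1+\mathrm iW}^{4+\mathrm iW}\frac{\phi_0(\zeta)}{\zeta-w}\,d\zeta+\phi_0(w)\,1\{-1<\operatorname{Re}w<4,\ 0<\operatorname{Im}w<W\}.$$

The jumps of the two terms across the segment cancel, and $G$ avoids the other sides of the rectangle. Hence $\phi_+$ is analytic near $G$.

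Points of $G$ are at distance at least one from the ends of the segment. Deforming the segment by at most $1/2$ away from $w$ bounds the integral by

$$O\big(me^{-\pi(W-U)/(2c)}\big)=O\big(m\delta e^{-\pi U/(2c)}\big)=o(b).$$

Set $\phi(w)=\phi_+(w)+\overline{\phi_+(\bar w)}$. The formula for $\operatorname{Re}\phi_0$ now gives, uniformly,

$$\begin{aligned}
\operatorname{Re}\phi&\ge-o(b)&&\text{on }G,\\
|\phi(w)|&=o(b)&&\text{if }\operatorname{Re}w\ge U,\\
\operatorname{Re}\phi(s\pm\mathrm iU)&\ge3ms-o(b)&&\text{if }0\le s\le c.
\end{aligned}\tag{A4}$$

*Step 2. A contour integral.* Pass to the variable $v=1/w$, keeping the names of the region and paths. The region is now bounded, and both paths have length $O(1)$. Put

$$\Psi(v)=\exp\{-b\arctan(\Omega v)-\phi(1/v)\}.$$

For $\operatorname{Re}x>0$,

$$\operatorname{Re}\arctan x=\tfrac12\arg\big(1-|x|^2+2\mathrm i\operatorname{Re}x\big)\in(0,\pi/2).\tag{A5}$$

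At $x=\Omega/w$, this argument equals $\arg(|w|^2-\Omega^2+2\mathrm i\Omega\operatorname{Re}w)$. It tends to $\pi$ on $\Gamma_1$, where $\operatorname{Re}w\le U$ and $\Omega-|w|\ge\ell^{7/8}-U-1$. Thus

$$|\Psi|\le e^{o(b)}\text{ on }G,\qquad|\Psi|\le e^{-b\pi/2+o(b)}\text{ on }\Gamma_1.\tag{A6}$$

For real $t$, define

$$f(t)=\frac1{2\pi\mathrm i}\int_{\Gamma_0}\Psi(v)e^{tv}\,dv.$$

This is real by symmetry. The integrand is bounded, analytic inside $G$, and continuous on $G$ except at $v=\pm\mathrm i/\Omega$. By Cauchy's theorem, any path in $G$ with the same endpoints gives the same value.

*Step 3. One value of $f$.* Let $x_0=\tan\chi$, $v_0=x_0/\Omega$, and

$$S(x)=-b\arctan x-\phi(\Omega/x).$$

By (A4), $S/b\to-\arctan$ uniformly on $|x-x_0|\le x_0/2$. All derivatives therefore converge near $x_0$. Define the real number

$$t_0=-\Omega S'(x_0)=(1+o(1))\,\Omega b\cos^2\chi=(\theta+o(1))N.$$

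For small $\delta$, we have $0<t_0<N<m$.

To evaluate $f(t_0)$, replace the part of $\Gamma_1$ with $\operatorname{Re}v>v_0$ by the vertical chord at $\operatorname{Re}v=v_0$. Except on the side $\operatorname{Re}w=U$, the path has $\operatorname{Re}v=O(\ell^{-5/4})=o(v_0)$. The chord therefore joins two points of that side and lies in the disc $\{\operatorname{Re}(1/v)\ge U\}\subset G$.

By (A5), $\operatorname{Re}\arctan(x_0+\mathrm iy)$ increases strictly with $|y|$, starting from $\chi$. Combine this with (A4) and (A6). Outside any fixed neighborhood of $x_0$ in the variable $x=\Omega v$, the integrand is smaller than its value at $x_0$ by a factor exponential in $b$. Within the neighborhood, the exponent is

$$S(x_0)+t_0v_0-\tfrac12S''(x_0)y^2+O(b|y|^3),$$

where $S''(x_0)/b\to2x_0/(1+x_0^2)^2>0$. Rescaling $y$ by $\sqrt b$ and using dominated convergence gives

$$f(t_0)\sim\frac{e^{S(x_0)+t_0v_0}}{\Omega\sqrt{2\pi S''(x_0)}}=\exp\{b(\sin\chi\cos\chi-\chi)+o(b)\}.\tag{A7}$$

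*Step 4. The polynomial on $[0,1]^m$.* With $V=v_1+v_2$, define

$$h(z)=\sum_{r=0}^m\frac1{(2\pi\mathrm i)^2}\int_{\Gamma_1}\!\int_{\Gamma_1}\Psi(v_1)\Psi(v_2)\,e^{(t_0-r)V}\prod_{j=1}^m\big(1+z_j(e^V-1)\big)\,dv_1\,dv_2.$$

This polynomial is multiaffine. At a vertex of $[0,1]^m$ with $n$ ones, it equals

$$\sum_{r=0}^mf(t_0+n-r)^2.$$

Hence $h$ is real. Its extrema on the cube occur at vertices, so

$$f(t_0)^2\le h\le\sum_{|k|\le m}f(t_0+k)^2.$$

The claimed lower bound follows from (A7) and $2b\sim M\sec^2\chi$.

For the upper bound, compute $f(t_0+k)$ along $\Gamma_0$. The contributions of the imaginary segment $|v|\le1/U$ are Fourier coefficients of a function bounded by $e^{o(b)}$. By Bessel's inequality, their squared moduli sum to at most $e^{o(b)}$.

On the two remaining pieces, $w=s\pm\mathrm iU$ with $0\le s\le c$. There $0\le\operatorname{Re}v\le s$ and $|dv|\le ds$. As $t_0+k\le2m$, (A4) bounds their contribution by

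$$e^{o(b)}\int_0^ce^{-ms}\,ds\le e^{o(b)}/m.$$

The squares of these $2m+1$ bounds also sum to at most $e^{o(b)}$. Thus $h\le e^{o(b)}$ on the cube.

*Step 5. The polynomial on $[-1-\kappa,-\kappa]^m$.* On $\Gamma_1$, we have $\operatorname{Re}(1/v)\ge2c$. Equivalently, $v$ lies in the disc with center and radius $1/(4c)$. The sum $V$ lies in the disc with center and radius $1/(2c)$, so $\operatorname{Re}(1/V)\ge c$.

Put $u=e^V-1$. In the symmetric partial fraction expansion

$$\frac1u=-\frac12+\sum_{k\in\mathbb Z}\frac1{V-2\pi\mathrm ik},$$

every summand has positive real part. Hence $\operatorname{Re}(1/u)\ge c-\frac12=\kappa+\frac12$, and $\kappa$ is a farthest point of $[\kappa,1+\kappa]$ from $1/u$. On the cube in question, it follows that

$$\prod_j|1+z_ju|\le|1-\kappa u|^m\le\exp\{-N\operatorname{Re}V+O(N|V|^2)\}.$$

Here $N|V|^2\le4N/U^2=o(b)$, and $t_0<N$. Also $\operatorname{Re}V\ge W^{-2}$, so $\sum_r|e^{-rV}|=O(\ell^2)$. Applying (A6) to both factors $\Psi$ gives $|h|\le e^{-b\pi+o(b)}$, as required. □

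The main theorem follows by matching the two constructions.

**Theorem 1.** *Assume B1–B3. Fix a design $\lambda$ and $\varepsilon\in(0,1)$. There is $\delta_0>0$ such that the following statements hold for all $\delta\le\delta_0$, all $\mu\le2^{-K-1}$, and every form following $\lambda$.*

*(i) If two candidates differ only at a pattern $\alpha$ with $0<R(\alpha)<\infty$ and $J\le(1-\varepsilon)J^*(\alpha)$, the form is insufficient.*

*(ii) If every two candidates differ at some pattern $\alpha$ with $0<R(\alpha)<\infty$ and $J\ge(1+\varepsilon)J^*(\alpha)$, the form is sufficient.*

*For all $\delta\le1/4$, both statements hold with $1-\varepsilon$ and $1+\varepsilon$ replaced by positive constants depending only on $K$ and $\lambda$.*

*Proof.* Let $\nu$ attain the minimum in (1). For (i), note that

$$\sum_j\tan(\pi a_j/2)=JR(\alpha)+O(1),\qquad \rho JR(\alpha)\le(1-\varepsilon)L.$$

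Since $L\ge\ell\to\infty$, Proposition 2 applies.

For (ii), put $\chi_\eta=\frac\pi2\nu\{\beta:\eta(\beta)\ne\eta(\alpha)\}$, which is less than $\pi/2$. The derivative of the objective in (1), from $\nu$ toward the point mass at any $\beta\ne\alpha$, is nonnegative. Adding $R(\alpha)$ to this derivative gives

$$\sum_\eta\lambda_\eta(\tan\chi_\eta-\chi_\eta\sec^2\chi_\eta)+\frac\pi2\sum_{\eta:\,\eta(\beta)\ne\eta(\alpha)}\lambda_\eta\sec^2\chi_\eta\ \ge\ R(\alpha).\tag{A8}$$

Choose $\theta<1$ with $\theta^2(1+\varepsilon)>1$. Replace any zero $\chi_\eta$ by a positive number small enough that the left side of (A8) remains at least $\theta R(\alpha)$ for every $\beta$.

Apply Proposition 3 to the $J_\eta$ items of each type, with angle $\chi_\eta$. Its length condition holds because $\rho J\ge\ell/R(\alpha)$. The product of the resulting polynomials is multiaffine and positive on the box of $\alpha$. By (A8), its minimum there exceeds its largest modulus on the other boxes by a factor of at least

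$$\exp\{(\theta^2-o(1))\,\rho JR(\alpha)\}\ge e^L.$$

After rescaling, it is the expectation of a statistic $g_\alpha$ whose mean is at least $1/(\mu\delta)$ under pattern $\alpha$, and at most one in modulus under every other pattern.

By B1–B3, each examinee then satisfies

$$(2\eta_0(\alpha)-1)\,E\big[(2Y_{i0}-1)g_\alpha(Y_{i1},\dots,Y_{iJ})\big]\ge\mu\cdot2\delta\cdot\frac1{\mu\delta}-1=1.$$

Hoeffding's inequality bounds the probability that (4) misestimates $\eta_0(\alpha)$ by $\exp\{-I/(2\|g_\alpha\|_\infty^2)\}$. The norm is finite and does not depend on $I$ or on the unknown probabilities. Apply (4) at all patterns satisfying the conditions in (ii), and select a candidate that agrees with the results, if there is one. A union bound proves sufficiency.

For the last assertion, Proposition 2 holds for all $\delta\le1/4$. The sum in it is $O(J)$, and $L\ge\log32$ gives $L-\log16\ge L/5$. This yields (i) with a smaller constant. If $\delta>\delta_0$, a form sufficient for margin $\delta_0$ is sufficient for margin $\delta$, and the two values of (2) have bounded ratio. This yields (ii) with a larger constant. □

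**Theorem 2.** *Assume B1–B3, and consider balanced single-attribute forms. Fix $\varepsilon\in(0,1)$. The following statements hold for all sufficiently small $\delta$, uniformly in $\mu\le2^{-K-1}$.*

*(i) Suppose that the candidates include all conjunctive types. A form is insufficient below $1-\varepsilon$ times (3), and sufficient above $1+\varepsilon$ times (3).*

*(ii) If $J\le(1-\varepsilon)KL/(2\delta^2)$, the Hamming method with conjunctive ideal responses in both steps is inconsistent for some model with a conjunctive new item.*

*Proof.* For any $\nu$ in (1), the numbers $\nu\{\beta:\beta_k\ne\alpha_k\}$ sum to at least one. Jensen's inequality gives $R(\alpha)\ge\tan(\pi/(2K))$. Equality holds when $\nu$ is uniform on the $K$ neighbors of $\alpha$. This is true for every $\alpha$, so (i) follows from Theorem 1.

For (ii), write $J=Km$ and let the true q-vector be $\mathbf 1-e_1$. Give $\alpha=\mathbf 1-e_1$ mass $\mu$, and give $\beta=\alpha-e_2$ mass at least $1/2$. Let all responses be ideal, with two exceptions. Pattern $\alpha$ succeeds on the new item with probability $\frac12+\delta$. Pattern $\beta$ succeeds on each item for attribute 2 with probability $\frac12-\delta$.

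Pattern $\beta$ is classified as $\alpha$ with probability at least $p=P(X>m/2)$, where $X\sim\operatorname{Bin}(m,\frac12-\delta)$. For a fair coin, the event $m/2<X\le m/2+\sqrt m$ has probability bounded below. Bounding the likelihood ratio on this event gives

$$\log(1/p)\le-\tfrac m2\log(1-4\delta^2)+O(1+\delta\sqrt m)\le(1-\varepsilon+o(1))L.$$

The expected Hamming loss per examinee of the true q-vector exceeds that of $q=\mathbf 1$ by at least $p/2-2\mu\delta>0$. By the law of large numbers, the true q-vector is selected with probability tending to zero. □

The final theorem optimizes over Q-matrices. For $1\le r\le K$ and $0<s<1$, let

$$F_r(s)=\frac rK\cot\frac{\pi s}2+\frac{K-r}K\tan\frac{\pi rs}{2(K-1)},\qquad R_K^*=\min_s\max_rF_r(s),$$

where the second term is omitted when $r=K$.

**Theorem 3.** *Assume B1–B3, and let the candidates be the conjunctive types. Fix $\varepsilon\in(0,1)$. For all sufficiently small $\delta$, uniformly in $\mu\le2^{-K-1}$, every conjunctive form with $J\le(1-\varepsilon)L/(\rho R_K^*)$ is insufficient. For every $J\ge(1+\varepsilon)L/(\rho R_K^*)$, some conjunctive form is sufficient. Moreover, $\pi/8\le R_K^*\le1$ for all $K\ge2$.*

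*Proof.* The function $\max_rF_r$ is convex and tends to infinity at both ends of $(0,1)$, so it has a minimizer $s^*$.

For $\alpha=\mathbf 1-e_k$, let $\nu_{k,s}$ put mass $1-s$ on $\mathbf 1$ and mass $s/(K-1)$ on each $\alpha-e_l$ with $l\ne k$. An item requiring $r$ attributes has $a_j=1-s$ if it requires attribute $k$, and $a_j=rs/(K-1)$ otherwise. The average of $\tan(\pi a_j/2)$ over $k$ is therefore $F_r(s)$. At $s=s^*$, every conjunctive form has some $k$ with $\sum_j\tan(\pi a_j/2)\le JR_K^*$. Proposition 2 gives the lower bound.

At $s^*$, zero is a convex combination of the derivatives of those $F_r$ that attain the maximum. Call the weights $\omega_r$. By convexity, $\min_s\sum_r\omega_rF_r(s)=R_K^*$. Take the design that spreads weight $\omega_r$ equally over the q-vectors with $r$ ones.

Let $\alpha=\mathbf 1-e_k$. Any $\beta\notin\{\alpha,\mathbf 1\}$ lacks some attribute $l\ne k$, and every conjunctive type separating $\alpha-e_l$ from $\alpha$ also separates $\beta$ from $\alpha$. Moving mass from $\beta$ to $\alpha-e_l$ cannot increase the objective in (1). By convexity, neither can averaging over the permutations that fix $k$. The minimum is thus attained among the $\nu_{k,s}$, and $R(\alpha)=R_K^*$. Theorem 1(ii) gives sufficiency.

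Finally, $F_r(1/2)\le1$ for every $r$, so $R_K^*\le1$. For $r=\lfloor K/2\rfloor$, the inequality $\tan x\ge x$ gives

$$F_r(s)\ge\frac\pi2\Big\{\frac rK(1-s)+\frac{r(K-r)}{K(K-1)}\,s\Big\}\ge\frac\pi2\cdot\frac{r(K-r)}{K(K-1)}\ge\frac\pi8.\qquad\square$$
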